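\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\Z{\mathbb Z}
\def\O{\Omega}
\def\ve{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\h{\hfill\square}
\def\cS{\mathcal S}
\def\cG{\mathcal G}
\def\cZ{\mathcal Z}
\def\Dim{\operatorname{Dim}}
\def\rank{\operatorname{rank}}
\def\dist{\operatorname{dist}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf Steiner Formulas for Minimal Time Functions without Calmness}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\small{\bf Abstract.} We prove that the volume of the sublevel sets of a minimal time function in $\R^n$ is a polynomial in the level, as long as the minimal time projection has a continuous selection. The same holds along every bounded invariant family of optimal trajectories. The dynamics is an arbitrary compact convex set, so the function need not be calm and the projection may be nowhere differentiable. This extends Federer's Steiner formula, curvature measures and Gauss--Bonnet theorem from the Euclidean ball to all constant dynamics. For strictly convex gauges, the local formula characterizes uniqueness of projections. We also obtain the local formula for every closed target when the dynamics belongs to a class containing the $\ell_p$ balls, $1<p<\infty$, and the $C^2$ gauge bodies of positive curvature. The proof replaces Jacobians by a Koszul complex and a count of persistent cohomology.\\[1ex]
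{\bf Key words.} minimal time function, enlargement, minimal time projection, Steiner formula, curvature measure, calmness.\\
{\bf AMS subject classifications.} 49J52, 49Q15, 52A21, 53C65}

\section{Introduction}

The distance function to a closed set has a first order theory, which describes its subgradients, and a second order theory, which describes the curvature of its level sets. The basic result of the second is the Steiner formula. Federer \cite{Fe} proved that if all points within distance $r$ of a compact set have unique nearest points, then the volume of its $t$-neighborhood is a polynomial in $t\in[0,r]$. The formula can be localized, and its coefficients are the curvature measures of the set.

Given a closed target $\O$ and a compact convex set $F$ of velocities, the \emph{minimal time function} and the \emph{enlargements} of $\O$ are
\begin{equation}\label{mt}
T(x)=T^F_\O(x):=\inf\{t\ge0\mid (x+tF)\cap\O\ne\emptyset\},\qquad \O_t:=\{x\mid T(x)\le t\}.
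\end{equation}
The first order theory has been carried over to this class in full. Colombo and Wolenski \cite{CW} treated the case $0\in{\rm int}\,F$, and Mordukhovich and Nam \cite{MN} allowed general $F$, partly under a calmness condition. Sun and He \cite{SH} and Nam and Cuong \cite{NC} removed calmness. In particular, if $0<r=T(x)<\infty$, then the Fr\'echet subdifferential of $T$ is given by Fr\'echet normals to the enlargement:
\begin{equation}\label{sub}
\widehat\partial T(x)=\widehat N(x;\O_r)\cap\{x^*\mid\sigma_F(-x^*)=1\},
\end{equation}
where $\sigma_F$ is the support function of $F$; see \cite[Corollary 5.3]{NC}. Nothing is required of $F$ here.

Steiner formulas, by contrast, have needed either convexity of the target or regularity of the dynamics. Convex targets are covered by the theory of mixed volumes \cite{Sch}, and locally finite unions of convex sets were studied by Hug and Last \cite{HL}. Hug, Last and Weil \cite{HLW} obtained a local formula for all closed targets when $F$ is the Euclidean ball. The most general result known to us is its extension to uniformly convex $C^2$ norms by Hug and Santilli \cite{HS}. For general nonconvex targets, the proofs apply the area formula to a Lipschitz projection or a rectifiable normal bundle. This tool is lost for general $F$, since even the projection onto a line can be nowhere differentiable (Example \ref{ex}).

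This paper shows that the Steiner formula, like \eqref{sub}, needs no assumption on the dynamics. If $\O$ is compact and the minimal time projection has a continuous selection on $\O_r$, then
\[
|\O_t|=|\O|+a_1t+\dots+a_{n-1}t^{n-1}+\chi(\O)\,|F|\,t^n,\qquad 0\le t\le r
\]
(Theorem \ref{global}). The main result, Theorem \ref{local}, localizes this polynomial growth to invariant families of optimal trajectories and yields curvature measures. It applies, for instance, to uniformly prox-regular sets \cite{BTZ} in finite-dimensional normed spaces. For strictly convex gauges we prove the converse (Theorem \ref{char}). Finally, Theorem \ref{closed} removes every assumption on the closed target for a class of dynamics that contains those of \cite{HLW,HS} and all $\ell_p$ balls with $1<p<\infty$. Its proof uses a blow-up whose limit has the origin on the boundary of its dynamics, so the theory without calmness is used even for norms. We do not know whether Theorem \ref{closed} holds for every strictly convex gauge.

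The idea is to count lattice points. Translates of $n+1$ convex sets fit into an exact complex of sheaves whose multiplicities are the binomial coefficients $\binom nj$, however complicated the polytope approximating $F$ may be. Because these multiplicities stay bounded, the resulting identity survives the passage to the limit.

We work in $\R^n$ with the Euclidean norm $\|\cdot\|$ and Lebesgue measure $|\cdot|$. The target $\O$ is nonempty and closed, $F\ne\{0\}$ is compact and convex, and $\|F\|:=\max_{q\in F}\|q\|$. Replacing $F$ by ${\rm conv}(F\cup\{0\})$ does not change $T$, so \emph{we always assume that $0\in F$}. A \emph{Jordan set} is a set whose boundary has measure zero.

\section{Preliminaries}

In this section we collect the facts on minimal time functions and cohomology needed below. The infimum in \eqref{mt} is attained when it is finite, and $\O_t=\O-tF$. Hence $(\O_c)_t=\O_{c+t}$ and $T^F_{\O_c}=\max\{T-c,0\}$. The \emph{minimal time projection} of $x$ with $T(x)<\infty$ is the nonempty set
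\[
\Pi(x):=\O\cap(x+T(x)F).
\]

For a compact set $Y\subset\R^n$, let $H^q(Y)$ be its sheaf (equivalently, \v Cech) cohomology with complex coefficients. Put $\beta_q(Y):=\dim H^q(Y)$ and $\beta(Y):=\sum_q\beta_q(Y)$. If $\beta(Y)<\infty$, put $\chi(Y):=\sum_q(-1)^q\beta_q(Y)$. We use the following standard facts; see \cite{Br}.\\[1ex]
{\bf (C1)} $H^q(Y;\mathcal F)=0$ for $q>n$ and every sheaf $\mathcal F$.\\
{\bf (C2)} $H^q(Y)$ is a homotopy invariant.\\
{\bf (C3)} If compact sets $Y^i$ decrease to $Y$, then $H^q(Y)=\varinjlim H^q(Y^i)$.\\
{\bf (C4)} The cohomology of a finite union of compact convex sets is that of the nerve of the family, compatibly with passing to subfamilies.

The first lemma adapts a contraction used in \cite{Fe}.

\begin{Lemma}\label{contr} Let $x\in\O_t$. If $\Pi$ has a continuous selection $\pi$ on $\O_t\cap(x+tF)$, then $\O\cap(x+tF)$ is contractible.
\end{Lemma}
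{\bf Proof.} For $w\in\O\cap(x+tF)$ and $s\in[0,1]$, put $x_s:=x+s(w-x)$. Then $x_s\in x+stF$ and $T(x_s)\le(1-s)t$. Hence $\pi(x_s)\in x_s+(1-s)tF\subset x+tF$. Thus $(w,s)\mapsto\pi(x_s)$ is a homotopy in $\O\cap(x+tF)$ from the constant $\pi(x)$ to the identity. $\h$

We write $\Delta_h^kg(s):=\sum_{j=0}^k(-1)^{k-j}\binom kj g(s+jh)$.

\begin{Lemma}\label{diff} Let $g\colon[a,b]\to\R$ be nondecreasing. If $\Delta_h^{n+1}g(s)=0$ for all sufficiently small $h>0$ and all $s\in[a,b-(n+1)h]$, then $g$ is a polynomial of degree at most $n$.
\end{Lemma}
{\bf Proof.} For each large $k$, the function $g$ agrees with such a polynomial on the grid of step $(b-a)/k$. Common refinements show that the polynomial does not depend on $k$. The grids are dense and contain $a$ and $b$, so monotonicity gives the conclusion. $\h$

\begin{Example}\label{ex} {\rm {\bf (i)} Let $\psi$ be an odd, continuous, nowhere differentiable function on the unit circle of $\R^2$. The convex hull $F$ of its graph is the unit ball of a norm on $\R^3$. Let $\O$ be the third coordinate axis. For $x=(x',x_3)$ with $x'\ne0$,
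\[
T(x)=\|x'\|,\qquad \Pi(x)=\big\{\big(0,\;x_3-\|x'\|\psi(x'/\|x'\|)\big)\big\}.
\]
The projection is single-valued and continuous, but nowhere differentiable outside $\O$.\\
{\bf (ii)} Without calmness, uniqueness of projections does not suffice for a Steiner formula. For $F=[0,1]$ and $\O=\{0,1\}$ in $\R$, the projection is single-valued and $|\O_t|=t+\min\{t,1\}$.}
\end{Example}

\section{Resolutions by Translates of Convex Sets}

In this section we construct an exact complex of sheaves and a dimension with which to measure its cohomology. Let $\Lambda_m:=m^{-1}\Z^n$. For $Q\subset\R^n$, let $\C[Q]$ be the span of the monomials $z^\lambda$, $\lambda\in Q\cap\Lambda_m$, in the algebra $\C[\Lambda_m]$ of Laurent polynomials.

Complexes of the following kind are familiar in elimination theory \cite{GKZ}. We include the proof because $Q$ is not assumed to be a lattice polytope.

\begin{Lemma}\label{toric} Let $P$ be an $n$-dimensional polytope with vertices in $\Lambda_m$. There exist $\theta_1,\dots,\theta_n\in\C[P]$ such that $\mathcal A:=\C[\Lambda_m]/(\theta_1,\dots,\theta_n)$ has dimension $n!\,m^n|P|$ and the Koszul complex of $\theta_1,\dots,\theta_n$,
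\[
0\to\C[Q]\to\dots\to\C[Q+jP]^{\binom nj}\to\dots\to\C[Q+nP]\to\mathcal A\to0,
\]
is exact for every nonempty compact convex set $Q$.
\end{Lemma}
{\bf Proof.} By scaling, let $m=1$. The space $\C[P]$ is the space of sections of a globally generated line bundle on the projective toric variety of $P$. The complement of the torus has dimension $n-1$, so $n$ general sections $\theta_i$ have no common zero on it. Their zero scheme is therefore ${\rm Spec}\,\mathcal A$, and $\dim\mathcal A=n!\,|P|$ by Kouchnirenko's theorem \cite{Ko}.

Enlarge $Q$ slightly to an $n$-dimensional rational polytope, without adding lattice points to any of the sets $Q+jP$, $0\le j\le n$. Let $X$ be a smooth complete toric variety whose fan refines the normal fans of $P$ and $Q$. The support functions of these polytopes define a nef divisor $D_P$ and a nef $\mathbb Q$-divisor $D_Q$ on $X$. The line bundle
\[
\mathcal L_j:=\mathcal O_X(\lfloor D_Q+jD_P\rfloor)=\mathcal O_X(\lfloor D_Q\rfloor+jD_P)
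\]
has $H^0(X,\mathcal L_j)=\C[Q+jP]$. Its higher cohomology is zero by Demazure vanishing: on a complete toric variety, $H^q(\mathcal O(\lfloor D\rfloor))=0$ for $q>0$ and every nef torus-invariant $\mathbb Q$-divisor $D$; see \cite[Section 9.3]{CLS}.

As sections of $\mathcal O_X(D_P)$, the $\theta_i$ still have the finite zero scheme ${\rm Spec}\,\mathcal A$. Since $X$ is smooth of dimension $n$, the Koszul complex with terms $\mathcal L_j^{\oplus\binom nj}$ resolves the structure sheaf of this scheme; here we use the trivialization of $\mathcal L_n$ on the torus. None of these sheaves has higher cohomology, so taking global sections preserves exactness. $\h$

For a compact convex set $C$, let $\C_C$ be the constant sheaf on $C$, extended by zero to $\R^n$, and put
\[
\cS(C):=\bigoplus_{\lambda\in\Lambda_m}\C_{\lambda+C}.
\]
We append $[V]$ to a sum of this kind when only the indices $\lambda\in V$ are kept. The passage from line bundles to such sheaves is in the spirit of \cite{FLTZ}.

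\begin{Proposition}\label{res} Let $P$ be as in Lemma \ref{toric}. There is a constant sheaf $W$ of rank $n!\,m^n|P|$ on $\R^n$ such that, for every nonempty compact convex set $K$, we have an exact sequence
\begin{equation}\label{seq}
0\to W\to\cS^0\to\cS^1\to\dots\to\cS^n\to0,\qquad\cS^p:=\cS\big(K+(n-p)P\big)^{\binom np}.
\end{equation}
The differentials are linear combinations of the restriction maps
\[
\C_{\lambda+K+jP}\to\C_{\lambda+e+K+(j-1)P},\qquad e\in P\cap\Lambda_m.
\]
If $K\subset K'$, restriction maps the sequence for $K'$ onto the sequence for $K$ and is the identity on $W$.
\end{Proposition}
{\bf Proof.} Apply Lemma \ref{toric} to $-P$ and write $\theta_i=\sum_e c_{i,e}z^{-e}$. The restriction maps with coefficients $c_{i,e}$ define $n$ commuting operators, and we take their Koszul complex. Let $W$ have fiber $\mathcal A^*$, viewed as a space of functions on $\Lambda_m$. Send $f\in\mathcal A^*$ to the section whose component of index $\lambda$ is the constant $f(\lambda)$.

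The stalk of $\cS(C)$ at $y$ is the dual of $\C[y-C]$. Thus the stalk of \eqref{seq} at $y$ is the dual of the complex of Lemma \ref{toric} with $Q=y-K$, and so it is exact. The last assertion holds because the coefficients do not depend on $K$. $\h$

Replacing $F$ by a polytope may create a great deal of cohomology in the sets $\O\cap(x+tF)$. We therefore count only the classes that persist between two polyhedral neighborhoods of $\O$. Persistent ranks were used to approximate Euclidean intrinsic volumes in \cite{CC}. The next definition is modeled on the formula for the dimension of a direct limit in \cite[Chapter 6]{Lu}. From now on, $\lim_m$ is taken along a fixed free ultrafilter.

\begin{Definition} A {\rm tower} $A$ is a family of complex vector spaces $A_{m,i}$, $m,i\ge1$, with linear maps $A_{m,i}\to A_{m,i+1}$. For $i\le l$ put
\[
r_A(i,l):=\lim_m m^{-n}\rank(A_{m,i}\to A_{m,l}),\qquad \Dim A:=\sup_i\inf_{l\ge i}r_A(i,l)\in[0,\infty].
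\]
The tower is {\rm negligible} if $\Dim A=0$.
\end{Definition}

Towers form an abelian category, with kernels and cokernels taken termwise.

\begin{Lemma}\label{add} If $0\to A'\to A\to A''\to0$ is exact, then $\Dim A=\Dim A'+\Dim A''$.
\end{Lemma}
{\bf Proof.} We suppress $m$. The image of $A_i$ in $A_l$ maps onto the image of $A''_i$ in $A''_l$, and the kernel contains the image of $A'_i$. Hence $r_A\ge r_{A'}+r_{A''}$. These quantities are nondecreasing in $i$ and nonincreasing in $l$, which gives the inequality ``$\ge$''.

For $i\le k\le l$, the image of $A_i$ in $A_k$ meets $A'_k$ in a subspace of codimension $\rank(A''_i\to A''_k)$. Hence $r_A(i,l)\le r_{A''}(i,k)+r_{A'}(k,l)$. Taking the infimum over $l$ and then over $k$ gives the inequality ``$\le$''. $\h$

Negligible towers are thus closed under subobjects, quotients and extensions. We may therefore argue \emph{modulo negligible towers}, that is, in the quotient abelian category. A morphism of towers vanishes there exactly when its image is negligible.

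Suppose now that $\O$ is compact. Let $\O^i$ be the union of the closed dyadic cubes of side $2^{-i}$ that meet $\O$. These sets decrease to $\O$. A sequence $\mathcal F=(\mathcal F_m)$ of sheaves on $\R^n$ defines towers
\[
\mathbf H^q(\mathcal F)_{m,i}:=H^q(\O^i;\mathcal F_m),
\]
and short exact sequences of sheaves give long exact sequences of towers.

\begin{Lemma}\label{dim} Let compact convex sets $C_m$ converge to $C$ in the Hausdorff metric, and let $V$ be a Jordan set. Then
\[
\Dim\mathbf H^q\big(\cS(C_m)[V]\big)=\int_V\beta_q\big(\O\cap(x+C)\big)\,dx.
\]
\end{Lemma}
{\bf Proof.} For a compact convex set $K$, let $b_{il}(K)$ be the rank of $H^q(\O^i\cap K)\to H^q(\O^l\cap K)$. Cover both sets by cubes of side $2^{-l}$. By (C4), $b_{il}(K)$ depends only on which of the finitely many faces $G$ of these cubes, the cubes included, meet $K$. It is bounded by a constant depending only on $i$, and it is zero if $K\cap\O^i=\emptyset$.

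The set $x+C$ meets $G$ exactly when $x\in G-C$. Suppose that $x$ lies on the boundary of none of the convex sets $G-C$, which holds for almost every $x$. If $x_m\to x$, then $b_{il}(x_m+C_m)=b_{il}(x+C)$ for large $m$. Dominated convergence gives
\[
m^{-n}\sum_{\lambda\in\Lambda_m\cap V}b_{il}(\lambda+C_m)\longrightarrow\int_Vb_{il}(x+C)\,dx,
\]
and the left-hand side is the normalized rank in our tower. By (C3), $\sup_i\inf_lb_{il}(K)=\beta_q(\O\cap K)$. It remains to use dominated convergence in $l$ and monotone convergence in $i$. $\h$

\section{Volume of Enlargements}

In this section we prove the global formula. We derive it from an identity for arbitrary compact sets, which is classical for finite unions of convex sets.

\begin{Theorem}\label{euler} Let $\O$ be compact and let $K$ and $C$ be nonempty compact convex sets. Suppose that $\int\beta(\O\cap(x+K+jC))\,dx<\infty$ for $j=0,\dots,n$. If $|C|>0$, then $\beta(\O)<\infty$ and
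\[
\sum_{j=0}^n(-1)^{n-j}\binom nj\int_{\R^n}\chi\big(\O\cap(x+K+jC)\big)\,dx=n!\,|C|\,\chi(\O).
\]
If $|C|=0$, then the left-hand side is zero.
\end{Theorem}
{\bf Proof.} Choose $n$-dimensional polytopes $P_m\to C$ with vertices in $\Lambda_m$ and consider \eqref{seq}. Call a sequence of sheaves $\mathcal F$ finite if all the numbers $\Dim\mathbf H^q(\mathcal F)$ are finite, and in that case put $e(\mathcal F):=\sum_q(-1)^q\Dim\mathbf H^q(\mathcal F)$. By (C1) and Lemma \ref{add}, if two terms of a short exact sequence are finite, then so is the third, and $e$ is additive.

Each $\cS^p$ is finite by Lemma \ref{dim}. Split \eqref{seq} into short exact sequences and start from the right. We find that $W$ is finite and $e(W)=\sum_p(-1)^pe(\cS^p)$. By Lemma \ref{dim}, this sum is the left-hand side of the identity. Finally, $H^q(\O^i;W)$ is a sum of $n!\,m^n|P_m|$ copies of $H^q(\O^i)$. By (C3), $\Dim\mathbf H^q(W)$ equals $n!\,|C|\,\beta_q(\O)$ if $|C|>0$, and zero otherwise. $\h$

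\begin{Theorem}\label{global} Let $\O$ be compact and suppose that $\Pi$ has a continuous selection on $\O_r$, where $r>0$. Then $t\mapsto|\O_t|$ is a polynomial of degree at most $n$ on $[0,r]$. The coefficient of $t^n$ is $\chi(\O)|F|$, understood as zero if $|F|=0$.
\end{Theorem}
{\bf Proof.} By Lemma \ref{contr} and (C2), for $t\le r$ both $\beta(\O\cap(x+tF))$ and $\chi(\O\cap(x+tF))$ are equal to one on $\O_t$ and to zero elsewhere. Let $g(t):=|\O_t|$. Theorem \ref{euler} with $K=sF$ and $C=hF$ gives $\Delta_h^ng(s)=n!\,h^n|F|\chi(\O)$ whenever $s+nh\le r$. Hence $\Delta_h^{n+1}g=0$, and Lemma \ref{diff} applies. The value of $\Delta_h^ng$ identifies the coefficient of $t^n$. $\h$

\section{Local Steiner Formulas for Minimal Time Functions}

In this section we show that each invariant family of optimal trajectories has polynomial volume growth on its own.

\begin{Definition} For points where $T$ is finite, write $x\preceq x'$ if $h:=T(x')-T(x)\ge0$ and $x\in x'+hF$. A set $B\subset\O_b\setminus\O_a$ is {\rm invariant} if, whenever $x\preceq x'$ and both points lie in $\O_b\setminus\O_a$, either both or neither of them belong to $B$.
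\end{Definition}

The relation $x\preceq x'$ says that an optimal trajectory from $x'$ passes through $x$.

\begin{Proposition}\label{core} Let $s\ge0$, $h>0$ and $\ell:=s+(n+1)h$. Let $B\subset\O_\ell\setminus\O_s$ be a bounded invariant Borel set. Suppose that $\O\cap(x+tF)$ is empty or contractible whenever $0\le t\le\ell$ and $\dist(x,B)<(4n+2)\ell\|F\|$. Then $g(t):=|B\cap\O_t|$ satisfies $\Delta_h^{n+1}g(s)=0$.
\end{Proposition}
{\bf Proof.} Intersecting $\O$ with a large ball affects neither the hypotheses nor $g$, so let $\O$ be compact. Put $\varrho:=2\ell\|F\|$ and $O_k:=\{x\mid\dist(x,B)<k\varrho\}$. These are open Jordan sets, and the contractibility hypothesis holds on $O_{2n+1}$.

\emph{Step 1: a complex on thin layers.} Fix $\sigma$ and $\ve$ with $s\le\sigma<\sigma+\ve\le s+h$. Choose $n$-dimensional polytopes $P_m\to hF$ with vertices in $\Lambda_m$. For $0\le j\le n$ put
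\[
t_j:=\sigma+jh,\quad S_j:=\O_{t_j+\ve}\setminus\O_{t_j},\quad C_j:=\sigma F+jP_m,\quad C_j':=(\sigma+\ve)F+jP_m.
\]
For large $m$ we have $\|C'_j\|<\varrho$. By Proposition \ref{res}, the kernel of the restriction map between the sequences \eqref{seq} for $(\sigma+\ve)F$ and $\sigma F$ is an exact complex
\[
0\to\cG^0\xrightarrow{d}\cdots\xrightarrow{d}\cG^n\to0,\qquad\cG^{n-j}:=\ker\big(\cS(C_j')\to\cS(C_j)\big)^{\binom nj}.
\]
Let $N^{n-j}_{m,i}\subset H^0(\O^i;\cG^{n-j})$ be spanned, in each of the $\binom nj$ copies, by the constant functions $1$ on the sets $\O^i\cap(\lambda+C_j')$ with
\begin{equation}\label{basis}
\lambda\in\Lambda_m\cap\big((\O^i-C'_j)\setminus(\O^i-C_j)\big).
\end{equation}
We say that such a basis vector has \emph{level} $j$ and \emph{position} $\lambda$. Restrictions of constants are constants, so $N$ is a complex of towers. The differential sends a basis vector of level $j$ and position $\lambda$ to a combination of basis vectors of level $j-1$ with positions in $\lambda+P_m$. As in Lemma \ref{dim}, for every Jordan set $V$,
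\begin{equation}\label{count}
\lim_{i\to\infty}\lim_m m^{-n}\#\{\lambda\in V\text{ satisfying \eqref{basis}}\}=|S_j\cap V|.
\end{equation}

\emph{Step 2: for $V=O_k$ with $k\le2n+1$, the towers $\mathbf H^0(\cG^p[V])/N^p[V]$ and $\mathbf H^q(\cG^p[V])$, $q\ge1$, are negligible.} It suffices to consider one copy at level $j=n-p$. Write $\cS:=\cS(C_j)[V]$ and $\cS':=\cS(C'_j)[V]$. By Lemma \ref{dim}, $\mathbf H^q(\cS)$ is negligible for $q\ge1$, and $\Dim\mathbf H^0(\cS)=|V\cap\O_{t_j}|$.

Let $M\subset\mathbf H^0(\cS)$ be spanned by the constant functions on the nonempty sets $\O^i\cap(\lambda+C_j)$, $\lambda\in V$. Then $r_M(i,l)=|V\cap(\O^l-t_jF)|$, so $\Dim M=|V\cap\O_{t_j}|$. Hence $\mathbf H^0(\cS)/M$ is negligible. The same statements hold for $\cS'$ and its tower of constants $M'$. The map $M'\to M$ is onto, with kernel $N^p[V]$. The claim now follows from the long exact sequence of $0\to\cG^p[V]\to\cS'\to\cS\to0$.

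\emph{Step 3: few cycles near $B$ fail to be boundaries.} Let $\mathcal H\subset\bigoplus_pH^p(N)$ be the tower of classes represented by cycles in $N[O_1]$. We claim that
\begin{equation}\label{small}
\lim_{i\to\infty}\lim_m m^{-n}\dim\mathcal H_{m,i}=0.
\end{equation}
We first show that $\mathcal H$ is negligible, arguing modulo negligible towers. For a sheaf $\mathcal F$, let $\mathcal F_{(k)}\subset\mathcal F$ be the extension by zero of its restriction to $O_k$. This operation is exact, and
\[
\cG^p_{(k)}\subset\cG^p[O_{k+1}]\subset\cG^p_{(k+2)}.
\]
By Step 2, the map $\mathbf H^q(\cG^p_{(k)})\to\mathbf H^q(\cG^p_{(k+2)})$ vanishes for $q\ge1$ and $k\le2n$. Put $\cZ^p:=\ker(d|_{\cG^p})$. By induction on $p$,
\begin{equation}\label{van}
\mathbf H^q(\cZ^p_{(2)})\to\mathbf H^q(\cZ^p_{(2p+2)})\quad\text{vanishes for }q\ge1\text{ and }0\le p\le n-1.
\end{equation}
Indeed, $\cZ^0=0$. For the inductive step use the exact sequences
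\[
\mathbf H^q(\cG^p_{(k)})\to\mathbf H^q(\cZ^{p+1}_{(k)})\to\mathbf H^{q+1}(\cZ^p_{(k)}).
\]
When $k$ increases from $2$ to $2p+2$, the image of the middle term falls into the image of the left term, by the inductive hypothesis. It then vanishes at $k=2p+4$.

There are no nonzero cycles of degree $0$. For $p\ge1$, the cycles of $N^p[O_1]$ lie in $\mathbf H^0(\cZ^p_{(2)})$. By \eqref{van} for $\cZ^{p-1}$ and $q=1$, they lie in the image under $d$ of $\mathbf H^0(\cG^{p-1}_{(2n)})$. This tower is contained in $\mathbf H^0(\cG^{p-1}[O_{2n+1}])$, which equals $N^{p-1}[O_{2n+1}]$ modulo negligible towers, by Step 2. Thus $\mathcal H$ is negligible.

Next, the chain map $f\colon N_{m,i}\to N_{m,l}$ sends each basis vector to the corresponding basis vector or to zero. At level $j$, its kernel has positions in $(\O^i-C'_j)\setminus(\O^l-C'_j)$, and its cokernel has positions in $(\O^i-C_j)\setminus(\O^l-C_j)$. Since $\O^i-tF$ decreases to $\O_t$, there are numbers $\omega_i\to0$, independent of $l$, such that
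\[
\lim_m m^{-n}(\dim\ker f+\dim{\rm coker}\,f)\le\omega_i.
\]
Factoring $f$ through its image shows that the kernel of the induced map in cohomology has dimension at most $\dim\ker f+\dim{\rm coker}\,f$. Therefore $\lim_m m^{-n}\dim\mathcal H_{m,i}\le r_{\mathcal H}(i,l)+\omega_i$. Taking the infimum over $l$ proves \eqref{small}.

\emph{Step 4: counting.} Fix $\eta>0$. By Lusin's theorem, there are compact sets $E_1\subset B$ and $E_2\subset(\O_\ell\setminus\O_s)\setminus B$ such that $T$ is continuous on $E_1\cup E_2$ and the rest of $\O_\ell\setminus\O_s$ has measure less than $\eta$. By invariance and compactness, we can choose $\ve=h/J$, with $J$ an integer, so small that no pair $(x,x')\in(E_1\times E_2)\cup(E_2\times E_1)$ satisfies
\[
x\in x'+hF,\qquad|T(x')-T(x)-h|\le\ve.
\]
Take $\sigma=s+k\ve$ with $0\le k<J$. For $\nu=1,2$, let $V_{\nu,j}$ be a small Jordan neighborhood of the compact set $E_\nu\cap\{t_j\le T\le t_j+\ve\}$. We can arrange that $V_{1,j}\subset O_1$ and, for large $m$,
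\begin{equation}\label{sep}
(V_{1,j}+P_m)\cap V_{2,j-1}=\emptyset=(V_{2,j}+P_m)\cap V_{1,j-1}.
\end{equation}

Declare the basis of $N_{m,i}$ orthonormal and put $D:=d+d^*$. Let $N_+$ be spanned by the basis vectors of even level $j$ with position in $V_{1,j}$. Let $N_-$ be spanned by those of odd level $j$ with position outside $V_{2,j}$. By \eqref{sep}, $D(N_+)\subset N_-$. An element of $\ker D$ is a cycle orthogonal to all boundaries, so $N_+\cap\ker D$ embeds in $\mathcal H_{m,i}$. Consequently,
\[
\dim N_+\le\dim N_-+\dim\mathcal H_{m,i}.
\]
Passing to the limit by \eqref{count} and \eqref{small}, we obtain
\[
\sum_{j\text{ even}}\binom nj|S_j\cap E_1|\le\sum_{j\text{ odd}}\binom nj|S_j\setminus E_2|.
\]
Sum over $k$ and let $\eta\to0$. With $g_j:=g(s+(j+1)h)-g(s+jh)$, this gives $\sum_j(-1)^j\binom njg_j\le0$. Interchanging even and odd gives the reverse inequality. Hence $\Delta_h^{n+1}g(s)=0$. $\h$

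We can now prove the main result.

\begin{Theorem}\label{local} Let $0\le a<b$ and let $B\subset\O_b\setminus\O_a$ be a bounded invariant Borel set. Assume one of the following conditions:\\[1ex]
{\rm\bf (i)} $\Pi$ has a continuous selection on $\O_b$.\\
{\rm\bf (ii)} $a>0$, and there is an open set $U\supset\overline B$ such that, on $U\cap\O_b$, the function $T$ is continuous and $\Pi$ has a continuous selection.\\[1ex]
Then $t\mapsto|B\cap\O_t|$ is a polynomial of degree at most $n$ on $[a,b]$.
\end{Theorem}
{\bf Proof.} We verify the hypothesis of Lemma \ref{diff}. Let $a\le c\le b-(n+1)h$, and let $B'$ be the part of $B$ where $c<T\le c+(n+1)h$. In case (i), Lemma \ref{contr} allows us to apply Proposition \ref{core} to $B'$ with $s=c$.

In case (ii), let $\pi$ be the given selection. The map
\[
x\mapsto x+\frac{\max\{T(x)-c,0\}}{\max\{T(x),c\}}\,\big(\pi(x)-x\big)
\]
is a continuous selection, on $U\cap\O_b$, of the minimal time projection onto $\O_c$. Take $h$ so small that $U$ contains all points within distance $(4n+3)(n+1)h\|F\|$ of $B$. By Lemma \ref{contr}, Proposition \ref{core} applies to the target $\O_c$ and the set $B'$, with $s=0$. $\h$

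\begin{Corollary}\label{curv} Suppose that $\Pi=\{\pi\}$ is single-valued and continuous on $\O_r$, where $r>0$. Then there are unique signed Radon measures $\Theta_0,\dots,\Theta_n$ on $\O$ such that
\begin{equation}\label{steiner}
|\O_t\cap\pi^{-1}(E)|=\sum_{k=0}^n\Theta_k(E)\,t^k
\end{equation}
for all $t\in[0,r]$ and all bounded Borel sets $E\subset\O$. If $\O$ is compact, then $\Theta_n(\O)=\chi(\O)|F|$.
\end{Corollary}
{\bf Proof.} If $x\preceq x'$, then $\Pi(x)\subset\Pi(x')$. Hence $(\O_r\setminus\O)\cap\pi^{-1}(E)$ is invariant, and Theorem \ref{local}(i) gives \eqref{steiner}. By Lagrange interpolation, each $\Theta_k$ is a linear combination of $n+1$ of the measures on the left of \eqref{steiner}. The last assertion follows from Theorem \ref{global}. $\h$

\section{Minimal Time Functions with Rotund Dynamics}

In this section we relate the Steiner formula to subgradients and to uniqueness of projections. Put $\rho(z):=\inf\{t\ge0\mid -z\in tF\}$. Then $T(x)=\min_{w\in\O}\rho(x-w)$ and
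\[
T(x')\le T(x)+\rho(x'-x).
\]
For points where $T$ is finite, equality holds exactly when $x\preceq x'$.

We call $F$ \emph{rotund} if $\rho(z+z')<\rho(z)+\rho(z')$ whenever $z,z'\ne0$ have finite gauge and are not positive multiples of each other. If $0\in{\rm int}\,F$, this is strict convexity. Let $\mathbb S:=\{\rho=1\}$. For $(w,v)\in\O\times\mathbb S$ and $\Gamma\subset\O\times\mathbb S$, define
\begin{align*}
\tau(w,v)&:=\sup\{t\ge0\mid T(w+tv)=t\},\\
M_t(\Gamma)&:=\{w+sv\mid (w,v)\in\Gamma,\ 0<s\le t,\ T(w+sv)=s\}.
\end{align*}
Note that $T(w+sv)=s$ for $0\le s<\tau(w,v)$. If $\Gamma$ is Borel, then $M_t(\Gamma)$ is analytic and hence measurable.

\begin{Lemma}\label{ray} Let $F$ be rotund, $(w,v)\in\O\times\mathbb S$ and $x=w+sv$, with $T(x)=s>0$. Then $x'=w+T(x')v$ in each of the following cases:\\[1ex]
{\rm\bf (i)} $x\preceq x'$.\\
{\rm\bf (ii)} $x'\preceq x$ and $s<\tau(w,v)$.\\[1ex]
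In particular, $\Pi(x)=\{w\}$ if $s<\tau(w,v)$.
\end{Lemma}
{\bf Proof.} In case (i), $\rho(x'-w)\ge T(x')=\rho(sv)+\rho(x'-x)$, so $x'-x$ is a nonnegative multiple of $v$. In case (ii), for small $\delta>0$,
\[
\rho(x+\delta v-x')\ge T(x+\delta v)-T(x')=\rho(\delta v)+\rho(x-x'),
\]
so $x-x'$ is a nonnegative multiple of $v$. The values of $T$ determine the multiples. For the last assertion, apply (ii) to $x'\in\Pi(x)$. $\h$

\begin{Corollary} Let $F$ be rotund and let $T$ be continuous on $\O_r$, where $r>0$. If $\widehat\partial T(x)\ne\emptyset$ for all $x\in\O_r\setminus\O$, then $\Pi$ is single-valued and continuous on $\O_r$, and so \eqref{steiner} holds.
\end{Corollary}
{\bf Proof.} Let $x^*\in\widehat\partial T(x)$ and $x=w+T(x)v$ with $w\in\Pi(x)$. Since $T(x-\delta v)=T(x)-\delta$ for small $\delta>0$, we have $\la x^*,v\ra\ge1$. By \eqref{sub}, $\la x^*,\cdot\ra\le\rho$. Two such directions therefore satisfy $\rho(v+v')=2$, and so they coincide. Thus $\Pi$ is single-valued. It is locally bounded and has closed graph on $\O_r$, so it is continuous there. $\h$

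By \eqref{sub} and \cite[Theorem 4.3]{NC}, the hypothesis on $\widehat\partial T$ says that $\O_{T(x)}$ has a Fr\'echet normal at $x$ which is not a Fr\'echet singular subgradient of $T$.

The next theorem gives a converse. For the Euclidean and the smooth uniformly convex cases, see \cite{HHL,HS}.

\begin{Theorem}\label{char} Let $F$ be strictly convex with $0\in{\rm int}\,F$, and let $r>0$. The following are equivalent:\\[1ex]
{\rm\bf (i)} $\Pi(x)$ is a singleton whenever $T(x)<r$.\\
{\rm\bf (ii)} For every bounded Borel set $\Gamma\subset\O\times\mathbb S$, the function $t\mapsto|M_t(\Gamma)|$ is a polynomial on $[0,r)$.
\end{Theorem}
{\bf Proof.} Here $T$ is continuous. Assume (i) and let $0<b<r$. Each $x\in\O_b\setminus\O$ is uniquely of the form $w+T(x)v$, and the pair $(w,v)$ depends continuously on $x$. By Lemma \ref{ray}(i), points related by $\preceq$ have the same pair. Hence $M_b(\Gamma)$ is an invariant Borel set. Since $\Pi$ is continuous on $\O_b$, Theorem \ref{local}(i) gives (ii).

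Assume (ii). For $0<s<r$ and $k\ge1$, let $\Gamma:=\{(w,v)\mid\tau(w,v)<s,\ \|w\|\le k\}$. The polynomial $|M_t(\Gamma)|$ is constant on $[s,r)$ and zero at $t=0$, so it vanishes. Therefore almost every point $x$ of the open set $\{0<T<r\}$ has the form $w+T(x)v$ with $\tau(w,v)\ge r$. The set $\{\tau\ge r\}$ is closed, so every such point has this form. Lemma \ref{ray} now gives (i). $\h$

\section{Steiner Formulas for Arbitrary Closed Targets}

In this section we drop all assumptions on the closed set $\O$, so that points with several projections may be dense outside $\O$. We remove these points by a blow-up. The normalization and the covering argument follow ideas used for sections of convex functions; see \cite{CG}. Let $n\ge2$, and let $F$ be strictly convex with $C^1$ boundary and $0\in{\rm int}\,F$.

\begin{Definition}\label{blow} We say that $F$ has {\rm rotund blow-ups} if there are linear isomorphisms $A_{v,\ve}\colon\R^{n-1}\to\ker\nabla\rho(v)$, for $v\in\mathbb S$ and $0<\ve<1$, such that the functions
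\[
L_{v,\ve}(y):=\ve^{-1}\big(\rho(v+A_{v,\ve}y)-1\big)
\]
have the following property. Whenever $v_k\in\mathbb S$ and $\ve_k\to0$, a subsequence of $L_{v_k,\ve_k}$ converges locally uniformly to a differentiable, strictly convex function $L$ with $L(y)/\|y\|\to\infty$ as $\|y\|\to\infty$.
\end{Definition}

Every such limit satisfies $L\ge0=L(0)$. Strict convexity of $F$ implies that $\|A_{v,\ve}\|\to0$ uniformly in $v$ as $\ve\to0$.

\begin{Example}{\rm {\bf (i)} A $C^2$ body of positive curvature has rotund blow-ups. Take for $A_{v,\ve}$ an isometry multiplied by $\sqrt\ve$ and use Taylor's formula.\\
{\bf (ii)} So does the unit ball of $\ell_p^n$ for $1<p<\infty$. Put $g(c,s):=|c+s|^p-|c|^p-p|c|^{p-1}{\rm sgn}(c)s$. For $z\in\ker\nabla\rho(v)$ we have $\rho(v+z)^p-1=\sum_ig(v_i,z_i)$. Let
\[
c_i:=\ve^{-1/p}v_i,\qquad\kappa_i:=\max\{|c_i|,1\}^{1-p/2},\qquad D:={\rm diag}(\ve^{1/p}\kappa_i).
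\]
Then $\ve^{-1}g(v_i,\ve^{1/p}\kappa_is)=g(c_i,\kappa_is)$. Along a subsequence, this converges either to some $g(c,\kappa s)$ with $\kappa>0$, or to $p(p-1)s^2/2$. Both limits are differentiable, strictly convex and superlinear in $s$. It suffices to take $A_{v,\ve}=DI$, where $I$ is an isometry from $\R^{n-1}$ onto $D^{-1}\ker\nabla\rho(v)$.}
\end{Example}

\begin{Theorem}\label{closed} Suppose that $F$ has rotund blow-ups, and let $\O$ be an arbitrary nonempty closed set. Let $\Gamma\subset\O\times\mathbb S$ be a bounded Borel set on which $\tau\ge b>0$. Then $t\mapsto|M_t(\Gamma)|$ is a polynomial of degree at most $n$ on $[0,b)$.
\end{Theorem}
{\bf Proof.} For $\Gamma'\subset\Gamma$ put $M(\Gamma'):=\bigcup_{t<b}M_t(\Gamma')$. By Lemma \ref{ray}, the segments forming $M(\Gamma)$ are pairwise disjoint. Let $\zeta$ be the $n$th derivative of a function in $C_c^\infty(0,b)$, and define a signed measure on $\Gamma$ by
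\[
\nu(\Gamma'):=\int_{M(\Gamma')}\zeta(T(x))\,dx.
\]
It suffices to prove that $\nu(\Gamma)=0$ for every such $\zeta$. Indeed, the image under $T$ of Lebesgue measure on $M(\Gamma)$ then has a polynomial density of degree less than $n$.

Suppose that $\nu(\Gamma)\ne0$. Changing the sign of $\zeta$ if necessary, let $\nu(\Gamma)>0$. The Hahn decomposition and inner regularity give $c>0$ and a compact set $\Gamma_0\subset\Gamma$ with $|M(\Gamma_0)|>0$ and
\begin{equation}\label{hahn}
\nu(\Gamma')\ge c\,|M(\Gamma')|\quad\text{for all Borel sets }\Gamma'\subset\Gamma_0.
\end{equation}
Choose $a>0$ with ${\rm supp}\,\zeta\subset(4a,b-4a)$. The set $E_0:=M(\Gamma_0)\cap\{4a<T<b-4a\}$ has positive measure. It lies in the compact set $E:=\{w+sv\mid(w,v)\in\Gamma_0,\ 0\le s\le b\}$.

For $\alpha=(w,v)\in\Gamma_0$ and $\ve>0$, put $G_{v,\ve}(y,t):=A_{v,\ve}y+tv$ and use the coordinates $(y,t)\mapsto w+G_{v,\ve}(y,t)$. In these coordinates define
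\[
u:=\frac{T-t}{\ve},\qquad\tilde\rho(y,t):=\frac{\rho(G_{v,\ve}(y,t))-t}{\ve}.
\]
The function $\tilde\rho$ is sublinear, $\tilde\rho(0,1)=0$, and $\tilde\rho(y,t)=tL_{v,\ve}(y/t)$ for $t>0$. We have
\begin{equation}\label{cal}
u(x')-u(x)\le\tilde\rho(x'-x),
\end{equation}
with equality if $x\preceq x'$. Since $u(0,0)=u(0,b)=0$,
\[
-\tilde\rho(-y,b-t)\le u(y,t)\le\tilde\rho(y,t).
\]
So $u$ is bounded on compact subsets of the slab $\R^{n-1}\times(0,b)$, uniformly in $\alpha$ and small $\ve$.

\emph{Step 1: optimal directions have bounded slope.} Let $Q$ be a compact subset of the slab. We claim that, for small $\ve$, every segment from a point of $\Pi(x)$ to a point $x\in Q$ has direction $(\xi,1)$, with $\xi$ bounded independently of $\alpha$ and $\ve$.

Let $z=(z',z_n)$ be the unit direction of the segment in the coordinates. Its coordinate length is bounded below, since $T$ is bounded below on $Q$ and $\|G_{v,\ve}\|$ is bounded. Hence $\delta\tilde\rho(z)=u(x)-u(x-\delta z)$ for a fixed small $\delta>0$, and so $\tilde\rho(z)\le C$ for a constant $C$. In particular $z_n\ge-C\ve$.

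If the claim fails, then along a sequence $\ve\to0$ we have $z\to(e,0)$ with $\|e\|=1$, and $L_{v,\ve}\to L$. Since $\tilde\rho$ is nonincreasing in its last variable, $sL(e/s)\le C$ for every $s>0$. This contradicts superlinearity and proves the claim.

By \eqref{cal}, $u(x')-u(x)\le\tilde\rho(x'-x+\delta z)-\tilde\rho(\delta z)$. The claim therefore also shows that the functions $u$ are locally Lipschitz in the slab, uniformly in $\alpha$ and small $\ve$.

\emph{Step 2: intersecting tubes are comparable.} Let $Z:=\{(y,t)\mid\|y\|<1,\ a<t<b-a\}$ and $Z_{\alpha,\ve}:=w+G_{v,\ve}Z$. Suppose that $x\in Z_{\alpha,\ve}$ and $x=w'+T(x)v'$ with $w'\in\Pi(x)$. We claim that $G_{v,\ve}^{-1}G_{v',\ve}$ and its inverse are uniformly bounded for small $\ve$.

We may argue along a sequence $\ve\to0$ and pass to subsequences. By Step 1, $G_{v,\ve}^{-1}v'\to(\xi,1)$ for some $\xi$, and we may assume that $L_{v,\ve}\to L$. In the coordinates, $\rho=t+\ve\tilde\rho$. Thus $\ker\nabla\rho(v')$ is the graph of a linear function $t=\eta(y)$ with $\|\eta\|=O(\ve)$. Define an invertible linear map $R$ by $A_{v',\ve}Ry=G_{v,\ve}(y,\eta(y))$. Gradients of convex functions converge when the limit is differentiable, so
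\[
L_{v',\ve}(Ry)\longrightarrow L(\xi+y)-L(\xi)-\la\nabla L(\xi),y\ra.
\]
Both $L_{v',\ve}\circ R$ and, along a subsequence, $L_{v',\ve}$ converge to strictly convex functions with minimum zero at the origin. Their sublevel sets at height one therefore lie between two fixed balls centered at the origin. Hence $R$ and $R^{-1}$ are bounded, and the claim follows.

Apply the claim twice at a common point of two tubes. It shows that all tubes $Z_{\alpha',\ve}$ meeting $Z_{\alpha,\ve}$ lie in a set of measure at most $C'|Z_{\alpha,\ve}|$, where $C'$ is independent of $\alpha$ and small $\ve$.

\emph{Step 3: a tube almost filled by $E$.} For each small $\ve$, take a maximal disjoint family of tubes $Z_{\alpha,\ve}$, $\alpha\in\Gamma_0$. The full family covers $E_0$, so by Step 2 the chosen tubes have total measure at least $|E_0|/C'$. They lie in neighborhoods shrinking to the compact set $E$, so their total measure outside $E$ tends to zero. We can thus choose $\alpha_k$ and $\ve_k\to0$ with
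\begin{equation}\label{full}
|Z\setminus E_k|\to0,
\end{equation}
where $E_k$ is the set $E$ in the $k$th coordinates. By Step 1 we may assume that $L_{v_k,\ve_k}\to L$ and that the functions $t+u$ converge, locally uniformly in the slab, to a function $\phi$. Also $T\to t$ locally uniformly there.

\emph{Step 4: the limit problem.} Put $\rho_\infty(y,t):=t+tL(y/t)$ for $t>0$, $\rho_\infty(0):=0$, and $\rho_\infty:=\infty$ elsewhere. Since $L$ is strictly convex and superlinear, $F_\infty:=-\{\rho_\infty\le1\}$ is a rotund compact convex set, with the origin on its boundary. By \eqref{cal},
\begin{equation}\label{lim}
\phi(x')-\phi(x)\le\rho_\infty(x'-x)\quad\text{in the slab.}
\end{equation}
Call a line of direction $(\xi,1)$ \emph{calibrated} if equality holds in \eqref{lim} for any two of its points in the slab, taken in increasing order of $t$. The axis $y=0$ is calibrated, and $\phi=t$ on it. By \eqref{lim} and rotundity, distinct calibrated lines do not meet in the slab.

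For $x\in Z\cap E_k$, let $\gamma_k(x)$ be the line containing the segment of $E_k$ through $x$. By \eqref{full}, every $x\in Z$ is a limit of points $x_k\in E_k$. For any such sequence, the lines $\gamma_k(x_k)$ have bounded slopes by Step 1. The corresponding segments run from $t=o(1)$ to $t=b+o(1)$, so all limits of these lines are calibrated. Hence exactly one calibrated line $\gamma(x)$ passes through $x$, and $\gamma_k(x_k)\to\gamma(x)$. The same holds along subsequences. The map $\gamma$ is continuous on $Z$, since the slopes are bounded and limits of calibrated lines are calibrated.

Consider the minimal time function $T_\infty$ with dynamics $F_\infty$ and compact target
\[
Y:=\{(y,t)\mid\|y\|\le1,\ a\le t\le3a,\ \phi(y,t)=2a\}.
\]
There is an open neighborhood $\mathcal N$ of the axis, in the space of lines, such that every calibrated line in $\mathcal N$ meets $Y$ exactly once. On the open set
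\[
U:=\{x\in Z\mid\phi(x)>2a,\ \gamma(x)\in\mathcal N\},
\]
inequality \eqref{lim} gives $T_\infty=\phi-2a$. Moreover, the point of $\gamma(x)\cap Y$ is a continuous selection of the projection on $U$.

Let $\mathcal N'\subset\mathcal N$ be a sufficiently small compact neighborhood of the axis. For a Borel set $\mathcal B\subset\mathcal N'$, the set
\[
\{x\in Z\mid\gamma(x)\in\mathcal B,\ 3a<\phi(x)\le b-3a\}
\]
has closure in $U$, and it is invariant for $T_\infty$ by Lemma \ref{ray}. Theorem \ref{local}(ii) applies to it. As in Corollary \ref{curv}, we conclude that the image of Lebesgue measure under $(\gamma,\phi)$ has the form
\[
\sum_{j=0}^{n-1}\Theta_j(d\gamma)\,s^j\,ds\qquad\text{on }\mathcal N'\times(3a,b-3a],
\]
with finite signed measures $\Theta_j$. On each calibrated line in $\mathcal N'$, the coordinate $t$ is a nonconstant affine function of $s=\phi$, and $\zeta(t)$ is supported where $3a<s<b-3a$. Since $\zeta$ is orthogonal to all polynomials of degree less than $n$,
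\begin{equation}\label{zero}
\int_Zf(\gamma(x))\,\zeta(t)\,dx=0
\end{equation}
for every continuous function $f$ supported in $\mathcal N'$.

\emph{Step 5: the contradiction.} Choose such an $f\ge0$ that is positive at the axis. Use its values on the lines of $E_k$ as weights in \eqref{hahn}. On these lines, for large $k$, the weighted integrand $f\cdot(\zeta(T)-c)$ is nonpositive outside $Z$, because $f\,\zeta(T)=0$ there. Thus
\[
\int_{Z\cap E_k}f(\gamma_k(x))\big(\zeta(T)-c\big)\,dx\ge0.
\]
Let $k\to\infty$ and use \eqref{full}, dominated convergence and \eqref{zero}. We obtain $-c\int_Zf(\gamma(x))\,dx\ge0$. This is impossible, since $f\circ\gamma$ is continuous, nonnegative, and positive on the axis. $\h$

\end{document}
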